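# A NEARLY LINEAR MONOTONE SOLVER FOR PROBLEMS OF NON-M TYPE

Claude

*Autonomous unpublished manuscript*

## §0. Introduction

This paper gives a fast method for the minimal solution of $Lu=F(u)$, where $L$ is a nonsingular M-matrix, symmetric or not, and $F$ is isotone. The map $F$ need not be convex or even continuous. Thus $L-F$ need not be an M-function, and the system may have many solutions or none.

Zou [1] designed a multigrid iteration with monotone iterates and proved, without a rate, that it converges for M-functions. He then tried it on problems of "non-M type", such as Bratu's, and took divergence as a sign that no solution exists. For these problems monotonicity is essential, because it selects the minimal solution. The question is whether a monotone iteration for them can be fast.

Let $L$ have order $n$ and $m$ nonzero entries, and let $\kappa$ be the condition parameter defined in §1. The classical monotone methods [2], [3] are slow in general. The cost of relaxation grows in proportion to $\kappa$, and the iteration $Lu^{k+1}=F(u^k)$ can need $n$ linear solves (§5). Nearly or almost linear solvers are known for linear M-matrix systems [4]–[6] and for symmetric obstacle problems [7]. Newton's method has been analysed for polynomial systems with nonnegative coefficients [8]. The dynamic solver of [9] follows a changing right-hand side, but only for symmetric matrices and at the cost of a power of $n$ per change. We know of no nearly linear bound for a general isotone $F$.

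We prove such a bound (Theorem 2). Scale the region of search to the unit box and let $F$ be diagonal. Our randomized method uses an expected
$$m\,\varepsilon^{-2}\log^{O(1)}(n\kappa/\varepsilon)$$
exact arithmetic operations and $O(n/\varepsilon)$ scalar evaluations of $F$. With high probability its output lies between the minimal solution and that of the problem shifted by $\varepsilon$, whenever the latter exists in the box. Up to the same shift, it also decides whether the box contains a solution. For a difference scheme the shift raises the boundary values.

The error is therefore a backward error, as is natural when minimal solutions can jump. The number of evaluations is optimal up to a constant (Theorem 4). If the minimal solution is stable, further accuracy is gained at a geometric rate (Theorem 3).

The main step is to replace $L^{-1}$ by a short isotone program that is accurate in the maximum norm and whose instructions pass on only logarithmically many different values. An entire increasing iteration then costs little more than one run of the program. The construction draws on the randomized elimination of Kyng and Sachdeva [10], its degree-preserving directed form in [4], repeated squaring [11], and random rounding in the manner of Morris [12]. The analyses in [4], [10], [11] use Euclidean-type norms, so a different one is needed here.

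## §1. Problem and Algorithm

Inequalities between vectors are componentwise, a scalar is added to a vector componentwise, and $\|\cdot\|$ is the maximum norm. Consider
$$Au=F(u),\qquad u\in[0,1)^n. \tag{1}$$
Here $A=I-P$ is nonsingular with $m$ nonzero entries, $P\ge0$ has zero diagonal, and $P\mathbf 1\le\mathbf 1$. The map $F:[0,1)^n\to[0,\infty)^n$ is isotone. A number $\kappa\ge\|A^{-1}\|$ is given.

**Remark 1.** The general problem reduces to (1). Suppose $Lu^0\le F(u^0)$, and choose $z>0$ with $Lz\ge0$, for instance a multiple of $L^{-1}\mathbf 1$. To search the box $u^0\le u<u^0+z$, substitute $u_i=u_i^0+z_i\tilde u_i$, move $Lu^0$ to the right, and divide row $i$ by $L_{ii}z_i$. Since $(A^{-1})_{ij}\le(A^{-1})_{jj}\le1/(1-\rho(P))$, one may take $\kappa=n/(1-\rho(P))$, which does not depend on $z$. Maximal solutions are treated by changing signs.

Put $\Phi(u)=A^{-1}F(u)$. For real $\alpha$ consider the set
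$$\{u\in[0,1)^n:\ u\ge\Phi(u)+\alpha\}.$$
If it is nonempty, it contains its infimum, by Tarski's argument [13]. We then say that $u[\alpha]$ *exists* and let $u[\alpha]$ be this infimum. For $\alpha\ge0$ it satisfies $u=\Phi(u)+\alpha$. In particular, $u[0]$ exists exactly when (1) is solvable, and it is the minimal solution.

We count exact real operations, comparisons, and draws of uniform or exponential random variables. One external result is used.

*Linear solver* ([5, Theorem 2], with [4, Corollary 1.2] as its subroutine). Let $Q\ge0$ and $\rho(Q)<1$. Suppose $I-Q$ has $m$ nonzero entries and $H$ bounds the $1$- and $\infty$-norms of its inverse. Then a vector $y$ with $\|b-(I-Q)y\|_2\le\xi\|b\|_2$ can be found in an expected $m\log^{O(1)}(nH/\xi)$ operations.

Solving $A^T\pi=\mathbf 1$ with residual at most $1/2$ gives a vector with
$$A^T\pi\ge0,\qquad \tfrac12\le\pi\le\tfrac32n\kappa. \tag{2}$$
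If $A^T\mathbf 1\ge0$, we take $\pi=\mathbf 1$ and need no solver.

Fix $0<\varepsilon\le1/4$ and a sufficiently large absolute constant $C_0$, and set
$$\theta=\varepsilon/30,\qquad T=\log(n\kappa/\theta),\qquad s=C_0\theta^{-2}T^3 .$$
Let $\Gamma=\{0,1/\kappa,2/\kappa,4/\kappa,8/\kappa,\dots\}$. For $U\in(0,1)$ and consecutive points $p<q$ of $\Gamma$, define on $[p,q)$
$$[y]_U=\begin{cases}q,& y>p+U(q-p),\\ p,&\text{otherwise.}\end{cases}$$
This function is nondecreasing on $[0,\infty)$ and satisfies $|[y]_U-y|\le y+1/\kappa$. Its mean is $y$ when $U$ is uniform.

**Algorithm 1 (construction of an isotone solver).**

*Step 1. The network.* The vertices are $V=\{1,\dots,n\}$ and a ground vertex $0$. For $p,q\in V$ create edges $p\to q$, $p\to0$ and $0\to q$ with weights
$$\pi_pP_{pq},\qquad \pi_p(A\mathbf 1)_p,\qquad (A^T\pi)_q .$$
Edges of weight zero are always deleted. Give each edge $e$, of weight $w_e$, the length $r_e=2/w_e$.

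The network is *balanced*: at each vertex the entering and leaving weights are equal. For $p\in V$ call their common current value $d_p$. For $e:p\to q$ put
$$\ell_e=r_e+1/d_p+1/d_q,$$
where $1/d_0$ is read as $0$.

*Step 2. Random splitting.* Run the following process for time $T$. For every $v\in V$, each pair of edges $e:a\to v$ and $f:v\to c$ is split at the rate
$$\frac{w_ew_f}{d_v\,\omega},\qquad\text{where}\quad \omega=\min\Big\{w_e,\ w_f,\ \frac1{s(\ell_e+\ell_f)}\Big\}. \tag{3}$$
A splitting subtracts $\omega$ from $w_e$ and $w_f$, leaving their lengths unchanged. It creates an edge $a\to c$ of weight $\omega$ and length $r_e+r_f$. Loops and parallel edges are kept. If $e=f$, which is then a loop, we only subtract $\omega$ from its weight once.

In every case the network stays balanced, $d_v$ falls by $\omega\le d_v/(2s)$, and the other degrees in $V$ do not change.

*Step 3. Recording.* After each splitting with $a\ne0$, draw a new uniform $U$ and record the instruction
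$$\beta(a)\leftarrow\beta(a)+\frac{\omega}{d_a}\,[\beta(v)]_U, \tag{4}$$
using the degree after the splitting.

For $b\ge0$, let $S(b)$ be the vector obtained by executing the recorded instructions in order, starting from $\beta=b$. Each instruction is isotone, so $S$ is isotone. It does not depend on $F$.

## §2. Convergence of Algorithm 1

We first bound the work.

**Lemma 1.** *The number $N$ of instructions has root mean square $O(smT^2)$. Given $\pi$, Algorithm 1 takes an expected $O(smT^3)$ operations.*

*Proof.* Initially there are at most $2m$ edges. Splitting does not increase $\sum w_er_e$. Hence at all times
$$\sum_e w_e\ell_e\le4m+2n\le6m .$$
The number $E$ of edges can grow, by one, only when the third term in (3) is the minimum. Such splittings have total rate at most $2s\sum w_e\ell_e\le12sm$. So the largest value of $E$ is dominated by $2m$ plus a Poisson variable of mean $12smT$.

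To simulate the process, put $\mu_e=1/w_e+s\ell_e$. Each edge $e$ makes proposals at rate $w_e\mu_e$ at each of its ends $v\in V$, and chooses a partner $f$ on the other side of $v$ with probability $w_f/d_v$. Accepting with probability $1/(\omega(\mu_e+\mu_f))\le1$ gives the rates (3). The total proposal rate is at most $2(E+6sm)$, so the number of proposals has root mean square $O(smT^2)$.

For $e:p\to q$ we have
$$w_e\mu_e=(1+sw_er_e)+sw_e/d_p+sw_e/d_q .$$
The first part is sampled from a search tree of all edges. The other two are sampled by choosing a uniform vertex of $V$ and then one of its leaving or entering edges by weight. Each proposal therefore needs $O(1)$ tree operations, of logarithmic cost. ∎

Next we collect some facts about a fixed balanced network. Let $W$ be its weight matrix on $V$, let $D=\operatorname{diag}(d_p)$, and suppose $K=D-W$ is nonsingular. Then the network is strongly connected and $G=K^{-1}\ge0$. In this section $P$ denotes $D^{-1}W$, so that $GD=(I-P)^{-1}\ge I$. For the initial network this is the $P$ of §1.

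Functions on $V$ are given the value $0$ at the ground, and $e^-,e^+$ are the tail and head of $e$. For $p,q\in V\cup\{0\}$, let $\chi_{pq}$ be the restriction to $V$ of $1_p-1_q$. Define the resistance
$$R(p,q)=\chi_{pq}^TG\chi_{pq}.$$

**Lemma 2.** *For all vertices $p,q,p',q'$ the following hold.*

(a) *If $\phi=G\chi_{pq}$ or $\phi=G^T\chi_{pq}$, then $\sum_ew_e(\phi(e^+)-\phi(e^-))^2=2R(p,q)$.*

(b) $|\chi_{p'q'}^TG\chi_{pq}|\le\min\{R(p,q),R(p',q')\}$.

(c) *$R$ satisfies the triangle inequality, and $R(e^-,e^+)\le2/w_e$ for every edge $e$.*

*Proof.* By balance, the sum in (a) equals $2\phi^TK\phi=2R(p,q)$.

The Laplacian on $V\cup\{0\}$ has zero column sums. So it maps $\phi=G\chi_{pq}$ to $1_p-1_q$ at every vertex, including the ground. By the maximum principle, the values of $\phi$ lie between $\phi(q)$ and $\phi(p)$, which differ by $R(p,q)$. This is one bound in (b). Reversing all edges gives the other.

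For (c), apply (b) to the two terms of
$$R(p,q)=\chi_{pq}^TG\chi_{pp'}+\chi_{pq}^TG\chi_{p'q}.$$
Finally, (a) gives $w_eR(e^-,e^+)^2\le2R(e^-,e^+)$. ∎

The next lemma is the source of the maximum norm estimate. Part (c) is related to the localization of electrical flows [14].

**Lemma 3.** *Fix $x\in V$ and put $g(v)=G_{xv}$. Let $\beta\ge0$, $u=GD\beta$, and $\sigma_v^2=P(u^2)(v)-(Pu)(v)^2$. Write $d(V)=\sum_{v\in V}d_v$. Then*

(a) *$d_vg(v)-\sum_{e^+=v}w_eg(e^-)$ equals $1$ for $v=x$ and $0$ for all other $v\in V$;*

(b) $\sum_{v\in V}d_vg(v)\sigma_v^2\le\|u\|^2$;

(c) $\displaystyle\sum_{v\in V}\sigma_v\sum_{e^+=v}w_e|g(e^-)-g(v)|\le3\|u\|\sqrt{\log(1+g(x)d(V))}.$

*Proof.* Part (a) is row $x$ of $GK=I$.

Since $Pu=u-\beta$, we have $\sigma^2\le-(I-P)(u^2)+2\|u\|\beta$. Apply $GD$ and evaluate at $x$. The sum in (b) is at most $-u(x)^2+2\|u\|u(x)\le\|u\|^2$.

For (c), put $\tilde g=g+1/d(V)$ on $V\cup\{0\}$. Taylor's formula gives, for positive $y,y'$,
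$$\frac{(y-y')^2}{2(y+y')}\le y\log\frac y{y'}-y+y' .$$
Sum this over the edges with $y=\tilde g(e^-)$ and $y'=\tilde g(e^+)$. The linear terms cancel by balance. By (a) and balance, the coefficient of $\log\tilde g(v)$ is $1$ at $x$, $-1$ at the ground, and $0$ elsewhere. Thus
$$\sum_ew_e\frac{(g(e^-)-g(e^+))^2}{\tilde g(e^-)+\tilde g(e^+)}\le2\log(1+g(x)d(V)).$$
On the other hand, (a), (b) and $\sigma_v\le\|u\|$ give
$$\sum_{v\in V}\sigma_v^2\sum_{e^+=v}w_e(\tilde g(e^-)+\tilde g(v))\le4\|u\|^2 .$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 1.** *Let $b\ge0$ be independent of the random choices, with $\|A^{-1}b\|\le2$. Then, with probability at least $1-e^{-3T}$,*
$$\|S(b)-A^{-1}b\|\le\varepsilon/3 .$$

*Proof.* Fix $\pi$, and execute the instructions on $b$ as they are generated. A subscript $t$ refers to time. Put
$$u_t=G_tD_t\beta_t,\qquad \tau_t=G_tD_t\mathbf 1,\qquad B_t(p,q)=R_0(p,q)+\int_0^t\Big(\frac1{d_p}+\frac1{d_q}\Big)dt' .$$
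Then $u_0=A^{-1}b$ and $\|\tau_0\|\le\kappa$. We shall show that, with the stated probability, the inequalities
$$
\begin{aligned}
R_t(p,q)&\le2B_t(p,q), & d_x(t)&\ge e^{-3T}d_x(0),\\
\tau_t(x)&\le(1+\theta)(1+\kappa e^{-t}),\quad & |u_t(x)-u_0(x)|&\le\theta
\end{aligned}\tag{5}
$$
hold for all $p\ne q$, all $x\in V$ and all $t\le T$.

Let $t^*$ be the infimum of the times at which one of them fails, or $T$ if there is none. Parts 1–4 below concern times before $t^*$. The letter $C$ and the $O$-symbols denote absolute constants independent of $C_0$.

For a quantity $X$ attached to a splitting, let $\langle X\rangle$ be the sum over all pairs $(e,f)$ of the rate (3) times the mean of $X$ over $U$. Thus
$$\langle\omega X\rangle=\sum_{v\in V}\ \sum_{e^+=v=f^-}\frac{w_ew_f}{d_v}\,\mathbb E_UX. \tag{6}$$

*1. One splitting.* By Lemma 2(c) and induction, every edge satisfies $R_0(e^-,e^+)\le r_e$. Degrees only decrease, so (5) gives $R_t(e^-,e^+)\le2T\ell_e$. Put $\eta=2T/s$, which is at most $1/2$. Every possible splitting of $a\to v\to c$ then satisfies
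$$\omega R(a,v)\le\eta,\qquad \omega R(v,c)\le\eta,\qquad \omega\le\eta d_v. \tag{7}$$
The splitting replaces $K$ by $K'=K-\omega\chi_{av}\chi_{cv}^T$, also when loops are involved. Let $\lambda=\omega\chi_{cv}^TG\chi_{av}$. Lemma 2(b) gives $|\lambda|\le\eta$. Hence $K'$ is nonsingular, with inverse
$$G'=G+\frac{\omega}{1-\lambda}\,G\chi_{av}\chi_{cv}^TG. \tag{8}$$

*2. Resistances.* Fix $p\ne q$. Write $\chi=\chi_{pq}$, $R=R(p,q)$, $\phi=G\chi$ and $\psi=G^T\chi$. By (8), the jump of $R$ is
$$\Delta R=\frac{\omega}{1-\lambda}(\psi(a)-\psi(v))(\phi(c)-\phi(v)).$$
Lemma 2(b) and (7) give $|\Delta R|\le2\eta R$. From (6), the Cauchy–Schwarz inequality and Lemma 2(a),
$$\big\langle\omega\,|\psi(a)-\psi(v)|\,|\phi(c)-\phi(v)|\big\rangle\le2R .$$
Therefore $\langle(\Delta R)^2\rangle\le8\eta R^2$.

At a vertex $v\in V$, the sums $\sum_ew_e(\psi(a)-\psi(v))$ and $\sum_fw_f(\phi(c)-\phi(v))$ both equal $-\chi(v)$. Since $|1/(1-\lambda)-1|\le2\eta$, it follows that
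$$\langle\Delta R\rangle=\frac1{d_p}+\frac1{d_q}+O(\eta R).$$
So $Y=R/B$ starts at $1$ and has drift $(\dot B/B)(1-Y)+O(\eta)$.

*3. Degrees.* The process $Y=\log(d_x(0)/d_x(t))$ jumps only when $v=x$, by at most $2\omega/d_x\le2\eta$. By (6), its drift is at most $2$ and $\langle(\Delta Y)^2\rangle\le4\eta$.

*4. Potentials.* Put $\zeta=[\beta(v)]_U$, with any uniform $U$ if $a=0$. The splitting and its instruction change $D\beta$ by $\omega\zeta\chi_{a0}-\omega\beta(v)\chi_{v0}$. Let
$$\xi=u(c)-u(v)+\beta(v)=u(c)-(Pu)(v).$$
Then
$$D'\beta'-K'u=\omega\xi\chi_{av}+\omega(\zeta-\beta(v))\chi_{a0}.$$
Let $g$ and $g'$ be row $x$ of $G$ and $G'$. Applying $G'$ and using (8), we obtain $\Delta u(x)=J_1+J_2$, where
$$J_1=\frac{\omega\,\xi\,(g(a)-g(v))}{1-\lambda},\qquad J_2=\omega\,g'(a)\,(\zeta-\beta(v)). \tag{9}$$
The same formula holds for $\tau$, with $\beta=\mathbf 1$ and $\zeta=0$.

Consider $J_1$. We have $|\xi|\le\|u\|$. When $f$ has the law $w_f/d_v$, the variable $\xi$ has mean zero and variance $\sigma_v^2$. By (6), (7) and Lemma 3(a),(b),
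$$|J_1|\le2\eta\|u\|,\qquad \langle J_1^2\rangle\le4\eta\sum_v\sigma_v^2\sum_{e^+=v}w_e(g(e^-)+g(v))\le8\eta\|u\|^2. \tag{10}$$
Without its denominator, $J_1$ would have zero drift. So $|\langle J_1\rangle|$ is at most $2\eta$ times the sum in Lemma 3(c). Now $g(x)\le\tau(x)/d_x$, and (2) and (5) give $\log(1+g(x)d(V))\le CT$. Hence
$$|\langle J_1\rangle|\le C\eta\sqrt T\,\|u\|. \tag{11}$$

Consider $J_2$. By (7), (8) and Lemma 2(b),
$$|g'(a)-g(a)|\le2\eta|g(a)-g(v)|. \tag{12}$$
In particular $0\le g'(a)\le g(v)+2|g(a)-g(v)|$.

Let $\mu\ge0$ be a vector with $|\zeta-\beta(v)|\le\mu(v)$ for all splittings, and put $H=\|GD\mu\|$. Both $\mu(v)$ and $d_vg(v)\mu(v)$ are at most $H$. Therefore (7) gives $\omega g'(a)\mu(v)\le3\eta H$. Also, (6) and Lemma 3(a) give $\langle\omega g'(a)\mu(v)\rangle\le5H$. Thus
$$|J_2|\le3\eta H,\qquad \langle J_2^2\rangle\le15\eta H^2. \tag{13}$$

For $u$, take $\mu=\beta+1/\kappa$. By (5), $\|u\|\le3$ and $H\le7$. The rounding is unbiased, so $\langle J_2\rangle=0$. Hence $Y=u(x)$ has drift $O(\eta\sqrt T)$.

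For $\tau$, take $\mu=\mathbf 1$, so that $H=\|\tau\|\le2(1+\kappa e^{-t})$. Summing Lemma 3(a) over $v$ gives $\langle\omega g(a)\rangle=\tau(x)-1$. By (12) and Lemma 3(a),
$$\langle J_2\rangle=1-\tau(x)+O(\eta\|\tau\|).$$
Hence $Y=\tau(x)/(1+\kappa e^{-t})$ starts below $1$ and has drift
$$\frac{1-Y}{1+\kappa e^{-t}}+O(\eta\sqrt T).$$

*5. Concentration.* We have introduced at most $7n^2$ processes $Y$. By parts 2 and 3, (10) and (13), each satisfies
$$|\Delta Y|\le C\eta,\qquad \langle(\Delta Y)^2\rangle\le C\eta .$$
Let $X$ be $Y-Y_0$ minus the integral of the drift, stopped at $t^*$. We use the exponential argument of Freedman [15]. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp(\nu X_t-\nu^2C\eta t)$ is a supermartingale when $|\nu|C\eta\le1$. Taking $\nu=\pm\theta/(16C\eta T)$ gives
$$\Pr\Big(\sup_{t\le T}|X_t|\ge\theta/8\Big)\le2\exp\Big(-\frac{\theta^2}{256C\eta T}\Big)=2\exp\Big(-\frac{C_0T}{512C}\Big).$$
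For large $C_0$, all these martingales therefore stay within $\theta/8$, with probability at least $1-e^{-3T}$. Also, for large $C_0$, one jump together with the integrated error terms of the drift is at most $O(\eta T^{3/2})\le\theta/4$.

On this event $|u_t(x)-u_0(x)|<\theta$ and $\log(d_x(0)/d_x(t))<3T$ for $t\le t^*$. For the normalized resistance and the normalized $\tau$, the main drift term is nonpositive whenever $Y>1$. Starting from the last time at which $Y\le1$, we get
$$Y\le1+\theta/4+2(\theta/8)<1+\theta .$$
So (5) holds strictly up to and including $t^*$. Right continuity forces $t^*=T$.

*6. The final time.* We have $S(b)=\beta_T=u_T-P_Tu_T$. By (5) and the choice of $T$,
$$P_T\mathbf 1\le\tau_T-1\le(1+\theta)^2-1\le3\theta .$$
Since $\|u_T\|\le3$, we conclude that $\|S(b)-u_0\|\le\theta+9\theta=\varepsilon/3$. ∎

## §3. Algorithm and Convergence in the Nonlinear Case

Write instruction $j$ as $\beta(a_j)\leftarrow\beta(a_j)+\gamma_j[\beta(v_j)]_{U_j}$. The next algorithm stores a vector $y$, the load $b=F(y)$, and a number $z_j\in\Gamma$ for each instruction. Put
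$$X_j=b(v_j)+\sum_{k<j,\ a_k=v_j}\gamma_kz_k,\qquad Z_i=b(i)+\sum_{k:\ a_k=i}\gamma_kz_k .$$
Let $\delta=\varepsilon/3$ and $|\alpha|\le1$.

**Algorithm 2 (monotone iteration).** Start from $y=0$ and $z=0$.

*Step 1.* While $y_i<Z_i+\alpha+\delta$ for some $i$, add $\delta$ to $y_i$. If now $y_i\ge1$, stop without output. Otherwise update the components of $b$ that depend on $y_i$.

*Step 2.* If $z_j<[X_j]_{U_j}$ for some $j$, move $z_j$ to the next point of $\Gamma$ and go to Step 1.

*Step 3.* Return $y$.

We assume that the pairs $(k,i)$ for which $F_k$ may depend on $u_i$ are listed. Let $m_F$ be their number, so that $m_F=n$ for diagonal $F$.

**Theorem 2.** *Under the assumptions of §1, Algorithms 1 and 2 use at most $n+3m_F/\varepsilon$ evaluations of components of $F$, and an expected*
$$(m\,\varepsilon^{-2}+m_F\,\varepsilon^{-1})\log^{O(1)}(n\kappa/\varepsilon)$$
*further operations. With probability at least $1-(\varepsilon/n)^2$, both of the following hold.*

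(a) *If a vector $y$ is returned, then $u[\alpha]$ exists and $u[\alpha]\le y$.*

(b) *If $u[\alpha+\varepsilon]$ exists, then a vector $y$ is returned and $y\le u[\alpha+\varepsilon]$.*

*Proof.* All stored quantities increase, so $z_j\le[X_j]_{U_j}$ throughout. Induction on $j$ then gives
$$Z\le S(F(y)),\quad\text{with equality at Step 3.} \tag{14}$$

*Work.* Each $y_i$ is raised at most $3/\varepsilon$ times inside $[0,1)$, which bounds the evaluations. On entering Step 2 we have $X_j\le Z_{v_j}<2$. So $z_j\le4$, and each $z_j$ moves at most $1+\log_2(4\kappa)$ times.

The test in Step 2 asks whether $X_j$ exceeds $z_j+U_j(z_j^+-z_j)$, where $z_j^+$ is the next point of $\Gamma$. For each $i$, arrange the tests with $v_j=i$ in increasing order of $j$. A change of $b(i)$, or of $z_k$ with $a_k=i$, adds a constant to $Z_i$ and to a final segment of this list.

Store the differences between the $X_j$ and their thresholds in a binary tree with subtree offsets and maxima. Adding to a segment, changing a threshold and finding a positive difference then cost $O(\log(N+2))$ each. The indices $i$ with a pending test are kept in two lists, one for each step. The total work is
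$$O\big((NT+(n+m_F)/\varepsilon)\log(N+2)\big),$$
and Lemma 1 gives the stated bound.

*Correctness.* The loads met by the algorithm depend on $S$, so Theorem 1 does not apply to them. We compare them instead with loads that are fixed in advance.

Let $w^0=0$. As long as $w^k\in[0,1)^n$, let $w^{k+1}$ be the least vector with components in $\{0,\delta,2\delta,\dots\}$ such that $w^{k+1}\ge\Phi(w^k)+\alpha$. This sequence is nondecreasing, so it has at most $3n/\varepsilon+1$ distinct terms in the box. For each of them let $b^k=F(w^k)$ if $\|\Phi(w^k)\|\le2$. Otherwise scale $F(w^k)$ down to a vector $b^k$ with $\|A^{-1}b^k\|=2$.

If $\bar w=u[\alpha+\varepsilon]$ exists, consider also the load $F(\bar w)$, which satisfies $\|\Phi(\bar w)\|\le2$.

These are at most $e^T$ deterministic loads. By Theorem 1, with probability at least $1-e^{-2T}\ge1-(\varepsilon/n)^2$, the error of $S$ is at most $\delta$ on every one of them. Assume this event.

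For (a), let $y$ be returned, and suppose $y\ge w^k$, as is true for $k=0$. By (14) and isotonicity,
$$y\ge S(F(y))+\alpha+\delta\ge S(b^k)+\alpha+\delta\ge A^{-1}b^k+\alpha .$$
Since $y<1$ and $\alpha\ge-1$, we have $\|A^{-1}b^k\|<2$, and so $b^k=F(w^k)$. The components of $y$ are multiples of $\delta$, so $y\ge w^{k+1}$. The whole sequence thus stays below $y$ and becomes stationary at some $w\ge\Phi(w)+\alpha$. Hence $u[\alpha]$ exists and $u[\alpha]\le w\le y$.

For (b), we show that $y\le\bar w$ throughout. If this holds and $y_i$ is about to be raised, then by (14)
$$y_i<S(F(\bar w))_i+\alpha+\delta\le\Phi(\bar w)_i+\alpha+2\delta\le\bar w_i-\delta .$$
So the inequality persists. As $\bar w<1$, the algorithm does not stop without output. ∎

With $\alpha=-\varepsilon$ and $\alpha=0$ we obtain a two-sided enclosure, provided that $u[\varepsilon]$ exists:
$$u[-\varepsilon]\le y^-\le u[0]\le y^+\le u[\varepsilon].$$

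**Remark 2.** Suppose $F^1\le\dots\le F^q$ are fixed in advance, for example along increasing values of a parameter. Algorithm 2 can be continued from one problem to the next, and the same proof applies. The failure bound is multiplied by $q$, and the only extra work is $qn$ evaluations and tree updates. One run thus follows the branch of minimal solutions through its jumps, for as long as it stays in the box.

**Remark 3.** Suppose only that $F(0)\ge0$ and that $F(u)+\Lambda u$ is isotone for a diagonal matrix $\Lambda\ge0$. Then Theorem 2 applies, after row scaling, to $(A+\Lambda)u=F(u)+\Lambda u$. The shift $\varepsilon$ now corresponds to the additional load $\varepsilon(A+\Lambda)\mathbf 1$.

When the minimal solution is stable from above, the backward estimate leads to a forward one.

**Theorem 3.** *Let $u^*=u[0]$ exist. Suppose there are $z>0$ and $\sigma\in(0,1)$ such that $u^*+z<1$ and*
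$$\Phi(u^*+rz)\le u^*+(1-\sigma)rz\qquad(0\le r\le1). \tag{15}$$
*Run Algorithms 1 and 2 with $\alpha=0$ and $\varepsilon\le\min\{1/4,\ \sigma\min_iz_i\}$. With probability at least $1-(\varepsilon/n)^2$, they return a vector $y$ such that*
$$u^*\le\Phi^k(y)\le u^*+(1-\sigma)^kz\qquad(k=0,1,\dots).$$

*Proof.* By (15), $u^*+z\ge\Phi(u^*+z)+\varepsilon$. So $u[\varepsilon]$ exists, and Theorem 2 gives $u^*\le y\le u^*+z$. Now apply $\Phi$ repeatedly, using isotonicity and (15). ∎

Each application of $\Phi$ is one linear solve. Condition (15) holds for some $z$ and $\sigma$, which depend on the problem, whenever $F$ is differentiable at $u^*$ and $\rho(A^{-1}F'(u^*))<1$. It assumes nothing about the region below $u^*$, where the classical iteration may be held up by near-solutions or by long cascades.

## §4. A Concrete Problem

Consider
$$-\Delta u=f(x,u)\ \text{ in }(0,1)^2,\qquad u=\varphi\ge0\ \text{ on the boundary}, \tag{16}$$
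where $f\ge0$ is nondecreasing in $u\ge0$ and otherwise arbitrary. Use the five-point scheme with step $h$, divide each row by its diagonal entry, and scale $u$ by a chosen bound $M$. This gives a system (1) with diagonal $F$.

The barrier $2x_1(1-x_1)/h^2$ shows that we may take $\kappa=1/(2h^2)$. Since $A$ is symmetric, we may take $\pi=\mathbf 1$. For $\alpha\ge0$, the equation $u=\Phi(u)+\alpha$ reads $Au=F(u)+\alpha A\mathbf 1$. This is the same scheme with boundary values $\varphi+\alpha M$.

Theorem 2 with $\alpha=0$ therefore gives the following, with high probability and in $h^{-2}\varepsilon^{-2}\log^{O(1)}(1/(h\varepsilon))$ expected operations and evaluations.

- If a vector $y$ is returned, the discrete problem has a nonnegative solution, and $My$ bounds the minimal one from above.
- If the problem with data $\varphi+\varepsilon M$ has a solution with values in $[0,M)$, then a vector $y$ is returned and $My$ lies below that solution.

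In particular, stopping without output shows that the shifted problem has no such solution. The cost does not depend on the distance to a turning point or on the number of solutions. Upwind convection and variable coefficients are allowed as long as the scheme gives a row diagonally dominant M-matrix. They affect the bound only through $\log\kappa$.

Examples (b) and (c) of [1, §6] have the form (16). The problem $\Delta u=u^2$ with nonpositive boundary values takes this form after a change of sign. For Bratu's problem, with $f=\lambda e^u$, the shift amounts to multiplying $\lambda$ by $e^{\varepsilon M}$. For these two smooth convex examples Newton's method is also available. Theorem 2 covers in addition S-shaped and discontinuous ignition terms. Through Remark 1 it also covers network problems such as the default cascades of [16], where $F_i$ is a step function.

## §5. Lower Bounds

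We first show that exact linear solves do not make the classical iteration fast. Let $P_{i,i-1}=1/2$, with all other entries zero. Let $F_1=1/4$. For $i>1$, let $F_i(u)=1/4$ if $u_i\ge1/8$ and $F_i(u)=0$ otherwise.

If exactly the first $k$ loads are active, the linear solution has $u_{k+1}\ge1/8>u_{k+2}$. So the iteration $u^{k+1}=\Phi(u^k)$, started at $0$, activates one load per step. Its error is at least $1/4$ for all $k<n$. Yet $\|A^{-1}\|\le2$, and $u[\varepsilon]=u[0]+\varepsilon$.

We next show that the number of evaluations in Theorem 2 is of the best possible order.

**Theorem 4.** *Let $A=I$ and $0<\varepsilon\le1/4$. Consider an algorithm that accesses a diagonal isotone $F$ by evaluating its components. Suppose that, whenever $u[\varepsilon]$ exists, it returns $y$ with $u[0]\le y\le u[\varepsilon]$ with probability at least $2/3$. Then, for some $F$, its expected number of evaluations is at least $n/(24\varepsilon)$.*

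*Proof.* Put $h=2\varepsilon$ and $J=\lfloor1/(2h)\rfloor\ge1/(8\varepsilon)$. As the base instance take
$$F_i(u)=h\min\{\lfloor u_i/h\rfloor+1,\ J\}.$$
All components of $u[0]$ equal $Jh\le1/2$, and $u[\varepsilon]$ exists.

For $1\le i\le n$ and $0\le k<J$, form a modified instance by lowering $F_i$ to $kh$ on $[kh,(k+1)h)$. It is still isotone, and it has
$$u[\varepsilon]_i\le kh+\varepsilon<Jh .$$
No output is correct for both this instance and the base instance. Hence, on the base instance, the algorithm must evaluate $F_i$ in that interval with probability at least $1/3$. Summing over $i$ and $k$ gives at least $nJ/3\ge n/(24\varepsilon)$ evaluations. ∎

Thus a cost polylogarithmic in $1/\varepsilon$ is impossible for general $F$ given by evaluations. We have not determined whether the factor $\varepsilon^{-2}$ in the arithmetic cost can be lowered to $\varepsilon^{-1}$. We have not analysed floating-point errors or tested the method numerically.

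## References

[1] Zou Jun, A new fast solver—monotone MG method (MMG), *J. Comput. Math.*, **5** (1987).

[2] J. M. Ortega, W. C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

[3] D. H. Sattinger, Monotone methods in nonlinear elliptic and parabolic boundary value problems, *Indiana Univ. Math. J.*, **21** (1972), 979–1000.

[4] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, A. Sidford, Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations, FOCS 2018, arXiv:1811.10722.

[5] A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford, Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications, SODA 2019, arXiv:1810.02348.

[6] A. Farfan, M. Ghadiri, J. Yang, Entrywise approximate solutions for SDDM systems in almost-linear time, arXiv:2511.16570.

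[7] L. Chen, R. Peng, D. Wang, 2-norm flow diffusion in near-linear time, FOCS 2021.

[8] J. Esparza, S. Kiefer, M. Luttenberger, Computing the least fixed point of positive polynomial systems, *SIAM J. Comput.*, **39** (2010), 2282–2335.

[9] D. Durfee, Y. Gao, G. Goranci, R. Peng, Fully dynamic spectral vertex sparsifiers and applications, STOC 2019.

[10] R. Kyng, S. Sachdeva, Approximate Gaussian elimination for Laplacians: fast, sparse, and simple, FOCS 2016.

[11] R. Peng, D. A. Spielman, An efficient parallel solver for SDD linear systems, STOC 2014.

[12] R. Morris, Counting large numbers of events in small registers, *Comm. ACM*, **21** (1978), 840–842.

[13] A. Tarski, A lattice-theoretical fixpoint theorem and its applications, *Pacific J. Math.*, **5** (1955), 285–309.

[14] A. Schild, S. Rao, N. Srivastava, Localization of electrical flows, SODA 2018.

[15] D. A. Freedman, On tail probabilities for martingales, *Ann. Probab.*, **3** (1975), 100–118.

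[16] M. Elliott, B. Golub, M. O. Jackson, Financial networks and contagion, *Amer. Econ. Rev.*, **104** (2014), 3115–3153.
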